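# Quadratic incentive coordination for non-convex optimal control problems with discontinuous low-level solutions

Claude

*Autonomous unpublished manuscript*

Bromberg, Chang and Luh showed that time decomposition with quadratic incentives preserves local minima, provided the low-level solutions are continuous and satisfy an openness or smoothness condition. Here the low-level solutions may be non-unique and discontinuous. The data are smooth in the state, the subproblems are solved exactly and in sequence over compact control sets, and the quadratic weights satisfy an explicit curvature inequality. It is shown, without controllability, that every strict local minimum of the high-level problem yields a strong local minimum of the original problem. Under a rank condition the same is true of every local minimum, and the high-level local minima are characterized exactly when the inequality is strict. The inequality is sharp at every stage. For one-stage controllable systems a single weight suffices, and the openness and smoothness conditions of the earlier theorems are shown to be superfluous.

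## 1. Introduction

A long-horizon optimal control problem can be cut along the time axis into short subproblems, which a high-level problem then coordinates (Chang and Luh 1985). For non-convex problems, Bromberg *et al.* (1989) attach a quadratic incentive to the terminal state of each subproblem and optimize its linear coefficient. Their main result states that an incentive is a local minimizer of the high-level cost if and only if the control it generates is a local minimizer of the original cost. It assumes one-stage controllability and a continuous low-level algorithm. It also assumes either that the incentive-to-state map is open, or that the stage value functions are $C^2$ and the weight is large. The conditions on the solutions are hard to verify. They can fail at a strict local minimum of a polynomial problem for every weight (see the Appendix).

Later equivalence results concern other schemes or continuous parametrizations. Tang *et al.* (1991) coordinate through multipliers and initial states. For overlapping subproblems with quadratically regularized terminal costs, Karush–Kuhn–Tucker points correspond when the boundary data agree (Na *et al.* 2024, Bhan *et al.* 2026). Kim *et al.* (2024) obtain local minimizers from locally optimal dynamic programming policies, assuming $C^2$ policies and positive definite Hessians. Levin *et al.* (2024) prove that a smooth parametrization sends local minimizers to local minimizers for all costs exactly when it is open. Khanh *et al.* (2023) study the preservation of local minimizers by the Moreau envelope, which is the optimal value of a subproblem rather than the true cost of its solution.

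The present work treats the original high-level cost, which in general has jumps. Continuity and openness are replaced by the inequality

$$Q_{j-1}\ge L_j+K_j^2Q_j .$$

Here $Q_j$ are the weights, $L_j$ is an upper curvature bound for the Hamiltonian, and $K_j$ is a Lipschitz constant for the dynamics. Section 3 proves the equivalence results for exact solutions over compact control sets. Section 4 treats unconstrained controllable systems, with global or local low-level solutions, and contains Theorems 1 and 2 of Bromberg *et al.* (1989) as special cases. Section 5 proves that the inequality is sharp.

The starting point, Lemma 1, is a discrete form of Krotov's improvement inequality (Krotov 1996, Konnov and Krotov 1999; see also Morzhin and Pechen 2018). That inequality concerns incentives built from costates. The new step is to join an arbitrary incentive to one of these by a path on which the discontinuous high-level cost never exceeds its initial value. The construction combines a comparison familiar from penalty methods (Fiacco and McCormick 1968) with a backward induction over the stages. Bhandari and Russo (2024) use such an induction for smooth policy optimization.

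## 2. Problem formulation

*Basic problem:* (P)

$$\min_{u\in U}J(u),\qquad J(u)=\sum_{j=0}^{M-1}g_j(x_j,u_j),\qquad x_{j+1}=f_j(x_j,u_j) \tag{2.1}$$

where $x_0\in\mathbb R^n$ is given and $U=U_0\times\dots\times U_{M-1}$. A terminal cost can be absorbed into $g_{M-1}$. Write $F(u)=(x_1,\dots,x_M)$, and let $X_j$ be the set of states reachable at time $j$. Norms are Euclidean.

**Assumption 1**

Each $U_j\subset\mathbb R^m$ is non-empty and compact. The functions $f_j$, $g_j$ and their first derivatives with respect to $x$ are continuous on $\mathbb R^n\times U_j$.

The Hamiltonians, and the costates of a control $u$, are

$$H_j(x,v,\lambda)=g_j(x,v)+\lambda^Tf_j(x,v),\qquad \lambda_M=0,\qquad \lambda_j=\nabla_xH_j(x_j,u_j,\lambda_{j+1}).$$

**Assumption 2**

For $1\le j\le M-1$ there are constants $L_j,K_j\ge0$ such that, for every $u\in U$ and $y\in X_j$,

$$H_j(y,u_j,\lambda_{j+1})\le H_j(x_j,u_j,\lambda_{j+1})+\lambda_j^T(y-x_j)+\tfrac12L_j|y-x_j|^2, \tag{2.2a}$$

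$$|f_j(y,u_j)-f_j(x_j,u_j)|\le K_j|y-x_j|. \tag{2.2b}$$

**Remark 1**

By compactness and Taylor's theorem, Assumption 2 holds whenever $f_j$ and $g_j$ have continuous second derivatives with respect to $x$. The sets $U_j$ may be disconnected or finite. They may also be small neighbourhoods, which is how local algorithms enter in § 4.

Fix weights $Q_0,\dots,Q_{M-1}>0$. An *incentive* is a vector $p=(p_0,\dots,p_{M-1})\in\mathbb R^{Mn}$.

*Subproblem:* (P–$j$)

$$\min_{v\in U_j}J_j^I(v\mid x_j,p_j),\qquad J_j^I(v\mid x,p_j)=g_j(x,v)+\tfrac12Q_j|f_j(x,v)|^2+p_j^Tf_j(x,v). \tag{2.3}$$

A control $u$ is a *response* to $p$ if each $u_j$ solves (P–$j$) at the state $x_j$ produced by $u$. Every incentive has at least one response.

**Definition 1: Sequential algorithm**

A sequential algorithm assigns to each $p$ a response $u^*(p)$, in such a way that $u_j^*(p)$ depends only on $p_0,\dots,p_j$. Ties may otherwise be broken arbitrarily. Put $x^*(p)=F(u^*(p))$.

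*Incentive coordination:* (P–H)

$$\min_pJ^I(p),\qquad J^I(p)=J(u^*(p)). \tag{2.4}$$

**Definition 2: Margin**

The margin $\delta$ is the smallest of the numbers

$$Q_{M-1}\qquad\text{and}\qquad Q_{j-1}-L_j-K_j^2Q_j\quad(1\le j\le M-1). \tag{2.5}$$

Since $L_j$ and $K_j$ do not depend on the weights, any positive margin can be obtained by choosing the weights backwards in time.

**Definition 3: Strong local minimizer**

A control $\bar u$ is a strong local minimizer of $J$, with radius $r>0$, if $J(u)\ge J(\bar u)$ for every $u\in U$ with $|F(u)-F(\bar u)|<r$. As $F$ is continuous, such a control is also a local minimizer.

Two controls are called *twins* if they have the same states and the same stage costs. Twins are responses to the same incentives. If $u$ is a response and $F(\bar u)=F(u)$, then (2.3) gives $g_j(x_j,\bar u_j)\ge g_j(x_j,u_j)$ for every $j$. Hence in that case

$$J(\bar u)\ge J(u),\quad\text{with equality exactly when }\bar u\text{ is a twin of }u. \tag{2.6}$$

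**Definition 4: Plateau**

Let $P_j(p)$ be the set of vectors $q_j$ for which $u_j^*(p)$ minimizes $J_j^I(\cdot\mid x_j^*(p),q_j)$ over $U_j$. The plateau of $p$ is $P(p)=\prod_jP_j(p)$.

Each $P_j(p)$ is defined by non-strict affine inequalities, so it is closed and convex. Let $V_j$ be the span of the vectors $f_j(x,v)-f_j(x,v')$ with $x\in X_j$ and $v,v'\in U_j$. Put $N_j=V_j^\perp$ and $N=\prod_jN_j$. Adding an element of $N_j$ to $p_j$ changes (2.3) by an amount independent of $v$. It therefore leaves the solution sets unchanged, and $P_j(p)\supset p_j+N_j$.

## 3. Equivalence without continuity

Assumptions 1 and 2 are in force throughout this section, and the sequential algorithm is arbitrary. Lemma 1 bounds the cost of a response to a costate incentive. Lemma 2 shows that one can move towards such an incentive, last stage first, without exceeding the initial cost. With a compactness argument (Lemma 3), this gives Theorem 1. A rank condition (Lemma 4) then leads to the pointwise equivalence in Theorem 2. Finally, Theorem 3 shows how minimizers of (P) are obtained from (P–H).

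For a control $u$ with states $x_j$ and costates $\lambda_j$, define the *costate incentive* $\pi(u)$ by

$$\pi_j(u)=\lambda_{j+1}-Q_jx_{j+1}. \tag{3.1}$$

The map $\pi$ is continuous on $U$.

**Lemma 1**

Let $u,\bar u\in U$, let $x_j$ be the states of $u$, and put $\bar p=\pi(\bar u)$ and

$$e_j=J_j^I(u_j\mid x_j,\bar p_j)-J_j^I(\bar u_j\mid x_j,\bar p_j).$$

Then

$$J(u)\le J(\bar u)+\sum_{j=0}^{M-1}e_j-\tfrac12\delta|F(u)-F(\bar u)|^2. \tag{3.2}$$

Moreover, $e_j\le0$ if $u_j$ solves (P–$j$) at $x_j$ for a coefficient in $\bar p_j+N_j$. Thus every response $u$ to an incentive in $\pi(\bar u)+N$ satisfies

$$J(u)\le J(\bar u)-\tfrac12\delta|F(u)-F(\bar u)|^2. \tag{3.3}$$

*Proof*

Bars denote quantities belonging to $\bar u$. Put $d_j=x_j-\bar x_j$, $\rho_0=0$ and

$$\rho_j=\bar\lambda_j^Td_j+\tfrac12Q_{j-1}|d_j|^2\qquad(1\le j\le M).$$

Let $b_j=f_j(x_j,\bar u_j)-\bar x_{j+1}$. By (3.1), the incentive term with coefficient $\bar p_j$ at an end state $y$ equals, up to a constant,

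$$\bar\lambda_{j+1}^T(y-\bar x_{j+1})+\tfrac12Q_j|y-\bar x_{j+1}|^2.$$

Consequently

$$
\begin{aligned}
g_j(x_j,u_j)+\rho_{j+1}-e_j&=g_j(x_j,\bar u_j)+\bar\lambda_{j+1}^Tb_j+\tfrac12Q_j|b_j|^2\\
&=g_j(\bar x_j,\bar u_j)+H_j(x_j,\bar u_j,\bar\lambda_{j+1})-H_j(\bar x_j,\bar u_j,\bar\lambda_{j+1})+\tfrac12Q_j|b_j|^2\\
&\le g_j(\bar x_j,\bar u_j)+\rho_j-\tfrac12\delta|d_j|^2 .
\end{aligned}
$$

For $j\ge1$ the last step uses (2.2) and (2.5). For $j=0$ it holds because $d_0=b_0=0$. Summing over $j$ and using $\rho_M=\frac12Q_{M-1}|d_M|^2\ge\frac12\delta|d_M|^2$ gives (3.2). The remaining assertions follow because $e_j$ is unchanged when an element of $N_j$ is added to $\bar p_j$. □

**Lemma 2**

Let $\delta\ge0$, let $\bar u$ be a twin of $u^*(p)$, and put $\bar p=\pi(\bar u)$. Suppose that for some $j$ and some $t\in[0,1]$,

$$q_i=p_i\ \ (i<j),\qquad q_j=(1-t)p_j+t\bar p_j,\qquad q_i\in\bar p_i+N_i\ \ (i>j).$$

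Then $J^I(q)\le J^I(p)$, and the inequality is strict if $q_j\notin P_j(p)$.

*Proof*

Apply Lemma 1 to $u=u^*(q)$ and $\bar u$. Since the algorithm is sequential, $u_i=u_i^*(p)$ for $i<j$. Hence $x_j=\bar x_j$ and $e_i=0$ for $i<j$. If $t=0$, then $e_j=0$ for the same reason, and $q_j\in P_j(p)$. For $i>j$ one has $e_i\le0$, wherever the states $x_i$ lie.

Now let $t>0$, and put

$$a=J_j^I(u_j\mid x_j,p_j)-J_j^I(\bar u_j\mid x_j,p_j).$$

Then $a\ge0$, because $\bar u$ is a response to $p$. The function $J_j^I$ is affine in its coefficient and $u_j$ is optimal for $q_j$, so

$$(1-t)a+te_j=J_j^I(u_j\mid x_j,q_j)-J_j^I(\bar u_j\mid x_j,q_j)\le0.$$

The inequality is strict if $q_j\notin P_j(p)$. Thus $e_j\le0$, strictly in that case. The result follows from (3.2), since $J(\bar u)=J^I(p)$. □

The *backward path* from $p$ to $\bar p$ moves $p_{M-1}$ along a straight line to $\bar p_{M-1}$, then $p_{M-2}$ to $\bar p_{M-2}$, and so on. By Lemma 2, $J^I\le J^I(p)$ at all its points.

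**Lemma 3**

If a response $u$ is not a strong local minimizer of $J$, there are a twin $\bar u$ of $u$ and controls $u^k\to\bar u$ with $J(u^k)<J(u)$.

*Proof*

Choose $u^k$ with $F(u^k)\to F(u)$ and $J(u^k)<J(u)$. A subsequence converges to some $\bar u\in U$. Then $F(\bar u)=F(u)$ and $J(\bar u)\le J(u)$, so (2.6) applies. □

**Theorem 1**

Let $\delta\ge0$.

(a) If $u^*(p)$ is not a strong local minimizer of $J$, there is a polygonal path in $P(p)$, starting at $p$ and having at most $M$ segments, on which $J^I\le J^I(p)$ and whose end point is a limit of incentives $q$ with $J^I(q)<J^I(p)$. The path may reduce to a point.

(b) If $p$ is a strict local minimizer of $J^I$, or if $J^I\ge J^I(p)$ on a neighbourhood of $P(p)$, then $u^*(p)$ is a strong local minimizer of $J$.

(c) One has $\min J^I=\min J$. For every $c$, the set $\{J^I\le c\}$ has no more path components than $\{J\le c\}$.

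*Proof*

(a) Take $\bar u$ and $u^k$ from Lemma 3, and follow the backward path to $\bar p=\pi(\bar u)$.

If $\bar p\in P(p)$, the whole path lies in $P(p)$ by convexity of the factors. Its end point is the limit of $\pi(u^k)$, and (3.3) gives

$$J^I(\pi(u^k))\le J(u^k)<J^I(p).$$

Otherwise, let $j$ be the largest index with $\bar p_j\notin P_j(p)$. On the segment that changes $p_j$, the path lies in $P(p)$ exactly for $t\in[0,t_0]$, where $t_0<1$. Stop at $t_0$. For $t>t_0$ the cost is less than $J^I(p)$ by Lemma 2.

(b) The second hypothesis is incompatible with the conclusion of (a). Under the first, a path from $p$ on which $J^I\le J^I(p)$ must be constant. Then (a) would make $p$ a limit of incentives of lower cost, which is impossible.

(c) Clearly $J^I\ge\min J$, while $J^I(\pi(u))\le J(u)$ by (3.3). Hence the minima agree, and $\pi$ maps each path component of $\{J\le c\}$ into a path component of $\{J^I\le c\}$. Every component of the latter set is reached, because the backward path joins $p$ to $\pi(u^*(p))$ within it. □

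Part (c) concerns the connectedness of sublevel sets, as in the study of spurious valleys by Venturi *et al.* (2019). Part (a) shows that a spurious local minimum requires a plateau along which one can travel. This suggests the next definition.

**Definition 5: Regular incentive**

An incentive $p$ is regular if $P(p)=p+N$.

**Lemma 4**

Suppose that, for each $j$, some group of components of $u_j^*(p)$ can be varied freely near their values without leaving $U_j$. Suppose that $f_j$ and $g_j$ are differentiable with respect to these components at $(x_j^*(p),u_j^*(p))$, and that the corresponding Jacobian $B_j$ of $f_j$ has range $V_j$. Then $p$ is regular.

*Proof*

Every $q_j\in P_j(p)$ satisfies the stationarity condition in these components,

$$\nabla g_j+B_j^T\big(Q_jx_{j+1}^*(p)+q_j\big)=0.$$

Subtracting the same condition for $p_j$ gives $B_j^T(q_j-p_j)=0$, that is, $q_j-p_j\in N_j$. □

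For differentiable data and interior controls, Lemma 4 applies whenever $\partial f_j/\partial u_j$ has rank $n$. It also applies to every system $x_{j+1}=a_j(x_j)+B_ju_j$ with constant matrices $B_j$, controllable or not.

**Theorem 2**

Let $p^*$ be regular, and put $u^*=u^*(p^*)$.

(a) If $\delta\ge0$ and $p^*$ is a local minimizer of $J^I$, then $u^*$ is a strong local minimizer of $J$, and $p^*\in\pi(u^*)+N$.

(b) If $\delta>0$, then $p^*$ is a local minimizer of $J^I$ if and only if $u^*$ is a strong local minimizer of $J$ and all responses to $p^*$ have the same states.

*Proof*

(a) Let $\bar u$ be any twin of $u^*$, and put $\bar p=\pi(\bar u)$. It is first shown that $p^*-\bar p\in N$. If not, let $j$ be the largest index with $p_j^*-\bar p_j\notin N_j$. Form $q$ from $p^*$ by replacing $p_j^*$ with $(1-t)p_j^*+t\bar p_j$. By regularity, $q_j\notin P_j(p^*)$ for all $t\in(0,1]$. Lemma 2 gives $J^I(q)<J^I(p^*)$, which is a contradiction for small $t$. The choice $\bar u=u^*$ proves the last assertion of (a).

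Suppose now that $u^*$ is not a strong local minimizer, and take $\bar u$ and $u^k$ from Lemma 3. The incentives

$$q^k=\pi(u^k)+p^*-\pi(\bar u)$$

converge to $p^*$ and belong to $\pi(u^k)+N$. By (3.3), $J^I(q^k)\le J(u^k)<J^I(p^*)$, again a contradiction.

(b) Assume first the two stated conditions, and let $p^k\to p^*$. Passing to the limit in the inequalities that define a response shows that every limit point of $u^*(p^k)$ is a response to $p^*$. By compactness, $x^*(p^k)\to F(u^*)$. Hence $J^I(p^k)\ge J(u^*)$ for large $k$, and $p^*$ is a local minimizer. This direction does not use regularity.

Conversely, let $p^*$ be a local minimizer. In view of (a), only uniqueness of the states remains to be proved. Write $x_j^*$ for the states of $u^*$. Suppose that another response first departs from them at time $j+1$. Then

$$A=J_j^I(\cdot\mid x_j^*,p_j^*)$$

has a minimizer $v$ with end state $x_{j+1}^*+d$, where $d\ne0$.

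For $\varepsilon>0$, form $q$ from $p^*$ by replacing $p_j^*$ with $p_j^*-\varepsilon d$. Apply Lemma 1 to $u=u^*(q)$ and $\bar u=u^*$. Since $p^*\in\pi(u^*)+N$, one has $e_i=0$ for $i<j$, $e_i\le0$ for $i>j$, and

$$e_j=A(u_j)-A(u_j^*)=A(u_j)-A(v).$$

Comparing $u_j$ with $v$ in the perturbed subproblem gives

$$0\le e_j\le\varepsilon\,d^T(x_{j+1}-x_{j+1}^*-d).$$

Therefore $|x_{j+1}-x_{j+1}^*|\ge|d|$ and $e_j\le\varepsilon|d|\operatorname{diam}X_{j+1}$. By (3.2),

$$J^I(q)\le J^I(p^*)+\varepsilon|d|\operatorname{diam}X_{j+1}-\tfrac12\delta|d|^2.$$

For small $\varepsilon$ this contradicts local minimality. □

Thus, when $\delta>0$, continuity of $x^*(p)$ at a regular local minimizer is a conclusion rather than a hypothesis. The next result shows that each strong local minimizer of (P) is obtained once the margin is large enough.

**Theorem 3**

Let $\bar u$ be a strong local minimizer of $J$ with radius $r$, and suppose that

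$$\delta r^2>2\big(J(\bar u)-\min J\big). \tag{3.4}$$

Then the responses to $\pi(\bar u)$ are exactly the twins of $\bar u$, and $\pi(\bar u)$ is a local minimizer of $J^I$.

*Proof*

Condition (3.4) implies $\delta>0$. Let $u$ be a response to $\pi(\bar u)$. By (3.3) and (3.4), $|F(u)-F(\bar u)|<r$, so $J(u)\ge J(\bar u)$. A second use of (3.3) gives $F(u)=F(\bar u)$ and $J(u)=J(\bar u)$. Thus $u$ and $\bar u$ are twins by (2.6), and the first assertion follows. The second follows from the direction of Theorem 2(b) that does not use regularity. □

**Remark 2**

A global minimizer satisfies (3.4) for every $\delta>0$. Any local minimizer becomes a global one when the $U_j$ are replaced by small compact neighbourhoods in $U_j$, and this replacement preserves (2.2). One set of weights therefore induces every local minimizer locally, including degenerate and non-isolated ones.

**Remark 3**

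The proofs of Theorems 2 and 3 evaluate the algorithm only arbitrarily near the incentive under examination. It suffices that the algorithm returns responses there.

## 4. Incentive coordination and one-stage controllability

In this section the controls are unconstrained and all weights equal a single number $Q>0$, as in Bromberg *et al.* (1989). Assumptions 1 and 2 are replaced by one-stage controllability in the following form.

**Assumption 3**

The functions $f_j$ and $g_j$ are $C^2$, and $u_j=(u_{Dj},w_j)\in\mathbb R^n\times\mathbb R^{m-n}$. For every $(x,y,w)$, the equation $f_j(x,u_{Dj},w)=y$ has exactly one solution $u_{Dj}(x,y,w)$, and this solution is a $C^2$ function.

Put $\hat g_j(x,y,w)=g_j(x,u_{Dj}(x,y,w),w)$, and regard $(y,w)=(x_{j+1},w_j)$ as the control of stage $j$. This change of variables is a homeomorphism of control sequences that preserves states and costs. The dynamics become $x_{j+1}=y$.

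Restrict $(y,w)$ to a product $Y_j\times W_j$ of closed balls, called a *window*. Then § 3 applies with

$$K_j=0,\qquad N=\{0\},\qquad \lambda_j=\nabla_x\hat g_j\ \ (1\le j\le M-1),\qquad \delta=Q-L. \tag{4.1}$$

Here $L\ge0$ is any upper bound for the eigenvalues of $\nabla_x^2\hat g_j$ on $Y_{j-1}\times Y_j\times W_j$, for $1\le j\le M-1$. The threshold $L$ is a maximum of stagewise bounds and does not accumulate along the horizon.

By Lemma 4, $p$ is regular when each $x_{j+1}^*(p)$ is interior to $Y_j$. For such $p$,

$$x^*(q)=x^*(p)\quad\Longrightarrow\quad q=p. \tag{4.2}$$

Indeed, the two responses are twins by (2.6), so $q\in P(p)=\{p\}$.

Global low-level solutions are considered first.

**Theorem 4**

Let Assumption 3 hold. Suppose that each $g_j$ is bounded below, that $J$ has bounded sublevel sets, and that $\hat g_j(x,y,w)\to\infty$ as $|w|\to\infty$, uniformly for bounded $(x,y)$. Then for each $c\ge\min J$ there is a number $Q_c$ such that the following hold for every $Q>Q_c$ and every sequential algorithm that solves the subproblems globally over $\mathbb R^m$.

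(a) An incentive $p^*$ with $J^I(p^*)\le c$ is a local minimizer of $J^I$ if and only if $u^*(p^*)$ is a strong local minimizer of $J$ and all responses to $p^*$ have the same states.

(b) Distinct local minimizers of this kind have distinct state trajectories.

(c) Let $\bar u$ be a strong local minimizer with radius $r$, such that $J(\bar u)\le c$ and $(Q-Q_c)r^2>2(J(\bar u)-\min J)$. Then $\bar u$ is a twin of $u^*(p^*)$ for one of these local minimizers $p^*$.

*Proof*

After adding constants, assume $\hat g_j\ge0$. The subproblems have compact sublevel sets, so they have solutions. Choose constants, valid for all $j$, in the following order:

- $R\ge|x_0|$ bounds all $|x_j|$ and $|w_j|$ on $\{J\le c\}$.
- $C_1$ bounds $|\nabla_x\hat g_j|$ and $|\nabla_y\hat g_j|$ for $|x|,|y|,|w|\le R$.
- $C_2$ bounds $\hat g_j(x,z,0)$ for $|x|\le R+3$ and $|z|\le R+2$.
- $R'\ge R$ is such that $\hat g_j(x,y,w)>C_2$ for $|x|,|y|\le R+3$ and $|w|>R'$.

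Take the windows $|y|\le R+3$, $|w|\le R'$, with $L$ as in (4.1). They do not depend on $Q$. Set $Q_c=\max\{C_1,2C_2,L\}$.

Put $z=-p_j/Q$, so that the incentive term is $\frac12Q|y-z|^2$ up to a constant. Suppose that $|x|\le R+3$ and $|z|\le R+2$. Comparison with $(z,0)$ shows that every solution $(y,w)$ of the unrestricted subproblem satisfies

$$\hat g_j(x,y,w)+\tfrac12Q|y-z|^2\le C_2.$$

It therefore lies in the window. By induction on $j$, the responses are the same with and without windows whenever $|p_j|\le Q(R+2)$ for all $j$.

If $J^I(p)\le c$, stationarity gives $p_j=-Qx_{j+1}-\nabla_y\hat g_j$, and so $|p_j|\le Q(R+1)$. The same bound holds for $\pi_j(\bar u)$ when $J(\bar u)\le c$. Hence the windows do not affect the responses near any of the incentives in the theorem. Since $\{J\le c\}$ lies inside the windows, they also leave unchanged $\min J$, the strong local minimizers of cost at most $c$, and their radii.

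Finally, the states of controls with $J\le c$ are interior to the windows, and $\delta=Q-L\ge Q-Q_c>0$. By Remark 3, statements (a), (b) and (c) follow from Theorem 2(b), (4.2) and Theorem 3, respectively. □

Algorithms that return only local minimizers are considered next.

**Theorem 5**

Let Assumption 3 hold, and let $u_j^*(p)$ depend only on $p_0,\dots,p_j$. Suppose there is $r>0$ such that, for all $p$ near $p^*$ and all $j$, the control $u_j^*(p)$ minimizes $J_j^I(\cdot\mid x_j^*(p),p_j)$ on the ball of radius $r$ about itself. Suppose also that one of the following holds.

(a) The map $u^*(p)$ is continuous at the single point $p^*$, and $Q$ exceeds the eigenvalues of $\nabla_x^2\hat g_j$, $1\le j\le M-1$, evaluated along $u^*(p^*)$.

(b) The map $u^*(p)$ is continuous near $p^*$, and $Q>0$ is arbitrary.

Then $p^*$ is a local minimizer of $J^I$ if and only if $u^*(p^*)$ is a local minimizer of $J$.

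*Proof*

If $u^*(p^*)$ is a local minimizer, then so is $p^*$, by continuity at $p^*$.

For the converse, choose windows centred on the solution at $p^*$. Make them so small that $(u_{Dj}(x,y,w),w)$ is at distance less than $r/2$ from $u_j^*(p^*)$ for all $(x,y,w)\in Y_{j-1}\times Y_j\times W_j$, where $Y_{-1}=\{x_0\}$. In case (a), also make them so small that one can take $L\le Q$.

For $p$ in some open neighbourhood $\Pi$ of $p^*$, the solution is interior to the windows, and the ball of radius $r$ about $u_j^*(p)$ contains all controls of the $j$th window. Hence $u^*(p)$ is a response for the restricted problem, and $p$ is regular. In case (a), Theorem 2(a) and Remark 3 complete the proof.

In case (b), shrink $\Pi$ so that $x^*(p)$ is continuous and $J^I\ge J^I(p^*)$ on it. By (4.2), $x^*(p)$ is injective on $\Pi$. The invariance of domain theorem (Brouwer 1912) states that a continuous injection from an open subset of $\mathbb R^{Mn}$ into $\mathbb R^{Mn}$ is open. So $x^*(\Pi)$ is open, and the argument of Bromberg *et al.* (1989) applies. Every $u$ near $u^*(p^*)$ lies in the windows and has $F(u)=x^*(q)$ for some $q\in\Pi$. By (2.6),

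$$J(u)\ge J^I(q)\ge J^I(p^*).\qquad\square$$

**Remark 4**

A continuous algorithm in the sense of Bromberg *et al.* (1989) has continuous solutions and continuous positive radii, so it satisfies (b). The open-map hypothesis of their Theorem 1 can therefore be deleted. So can the hypothesis of $C^2$ solutions in their Theorem 2, together with the requirement that $Q$ be large.

## 5. Sharpness of the condition on the weights

The following fact is used here and in the Appendix. Every minimizer of

$$(v^2-1)^2+sv,\qquad -2\le v\le2, \tag{5.1}$$

satisfies $|v|\ge1$, because a point with $|v|<1$ is worse than one of $\pm1$. As $s\to0$, the minimizers approach $\{-1,1\}$.

**Theorem 6**

Let $M\ge2$, and let numbers $L_j,K_j\ge0$ and $Q_j>0$ have margin $\delta<0$. Then there is a scalar problem with linear dynamics and polynomial costs, satisfying Assumptions 1 and 2 with these constants, and there is a sequential algorithm, such that the following holds. The cost $J^I$ has a strict local minimum at a regular incentive $p^*$, while $u^*(p^*)$ is an interior point of $U$ at which $J$ is not stationary.

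*Proof*

First let $M=2$. Write $L=L_1$ and $K=K_1$, so that $Q_0<L+K^2Q_1$. Choose $\theta\in(0,1)$ and $\beta$ with

$$Q_0-L<\beta<\theta K^2Q_1.$$

Take $0<\varepsilon<2K(1-\sqrt\theta)$ if $K>0$, and $\varepsilon=1$ if $K=0$. Define

$$x_1=u_0,\quad U_0=[-2,2],\qquad x_2=Kx_1+u_1,\quad U_1=[-\varepsilon,\varepsilon]\cup\{2K\},$$

$$g_0=(u_0^2-1)^2-\tfrac12Q_0u_0^2,\qquad g_1=\tfrac12Lx_1^2+\beta x_1+\tfrac12\theta Q_1u_1^2.$$

Assumptions 1 and 2 hold, and $J=\varphi(u_0)+\frac12\theta Q_1u_1^2$, where

$$\varphi(v)=(v^2-1)^2+\tfrac12(L-Q_0)v^2+\beta v,\qquad \varphi'(1)>0,\qquad \varphi(-1)=\varphi(1)-2\beta.$$

Subproblem (P–0) is (5.1) with $s=p_0$. Let $p^*=(0,-KQ_1)$, and let the algorithm select $u_0=1$ at $p_0=0$. Then $u^*(p^*)=(1,0)$, which is interior and not stationary. By Lemma 4, $P(p^*)=\{p^*\}$.

For $p$ near $p^*$ there are two possibilities. If $u_0$ is near $1$, then $u_0\ge1$, and so $J^I(p)\ge\varphi(1)$. Equality forces $u=(1,0)$, and hence $p=p^*$.

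Otherwise $u_0$ is near $-1$. If $K=0$, then $\beta<0$ and $J^I(p)\ge\varphi(u_0)>\varphi(1)$. If $K>0$, the objective of (P–1) at $x_1=-1$ and $p_1=p_1^*$ is, up to a constant,

$$\tfrac12Q_1\big[\theta u_1^2+(u_1-2K)^2\big].$$

By the choice of $\varepsilon$, its value at $2K$ is strictly less than its minimum on $[-\varepsilon,\varepsilon]$. This persists for nearby data, so $u_1=2K$. Hence $J^I(p)$ is close to

$$\varphi(1)-2\beta+2\theta K^2Q_1>\varphi(1).$$

Thus $p^*$ is a strict local minimizer.

For general $M$, place these two stages at times $j-1$ and $j$, where $Q_{j-1}<L_j+K_j^2Q_j$. At every other time take $x_{i+1}=u_i\in[-1,1]$, $g_i=u_i^2$ and $p_i^*=0$. These stages do not interact with the others. □

The case $K=0$ shows that the condition $Q\ge L$ arising from (4.1) is sharp as well.

## 6. Conclusion

When the subproblems are solved exactly and in sequence over compact sets, the validity of quadratic incentive coordination does not depend on continuity of their solutions. A non-negative margin ensures that strict or regular local minimizers of the high-level cost give strong local minimizers of the basic problem. A positive margin gives an exact characterization at regular incentives, and a negative margin permits spurious minima. For one-stage controllable systems a single weight suffices, and the results extend to unconstrained controls and to local algorithms under the hypotheses of Theorems 4 and 5. Inexact low-level solutions and the convergence of high-level algorithms have not been treated.

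## Appendix

**Example 1: A minimizer that no continuous algorithm produces**

Let $M=1$, $u=(a,b,w)$, $x_1=(a,b)$ and

$$
\begin{aligned}
J&=a^2+b^2+w^4-aw^2+bw^3\\
&=(a-\tfrac12w^2)^2+(b+\tfrac12w^3)^2+\tfrac34w^4-\tfrac14w^6 .
\end{aligned}
$$

The origin is the unique minimizer on the closed unit ball. For every $Q>0$, solving the subproblem over that ball gives an algorithm satisfying Theorem 5(a) at $p^*=0$.

Now take any windows centred at the origin, and let $s>0$ be small. If a response had the state $(s,0)$, both values $w=\pm\sqrt{s/2}$ would give interior solutions of the subproblem. Stationarity in $b$ would require the second component of $p$ to equal $-w^3$ for both signs, which is impossible. The states of responses therefore cover no neighbourhood of the origin. By the proof of Theorem 5(b), no continuous algorithm produces this minimizer, whatever the value of $Q>0$.

**Example 2: Regularity cannot be omitted from Theorem 2**

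Let $M=n=2$, and let $\xi$ denote the first component of $x_1$. Take

$$x_1=(u_0,0),\quad U_0=[-2,2],\qquad x_2=u_1(1,\xi-1),\quad U_1=[-1,1],$$

$$g_0=(u_0^2-1)^2-u_0^2+3u_0,\qquad g_1=7u_1^2,\qquad Q_0=2,\quad Q_1=1.$$

Here $L_1=0$, $K_1=1$ and $\delta=1$. Let $p_0^*=(-3,0)$ and $p_1^*=(0,10)$. Subproblem (P–0) has the form (5.1), with $s=0$ at $p_0^*$. Let the algorithm select $u_0=1$ there. Then $u_1=0$ and $J^I(p^*)=2$. This control is interior, and it is not stationary because $g_0'(1)=1$.

For nearby incentives, either $u_0\ge1$ is near $1$, in which case $J^I\ge g_0(u_0)\ge2$, or $u_0$ is near $-1$. In the second case the objective of (P–1) is uniformly close to $\frac{19}2u_1^2-20u_1$. So $u_1$ is near $1$ and $J^I$ is near $3$. Hence $p^*$ is a spurious local minimizer, although both control Jacobians have constant rank.

The plateau of $p^*$ contains every incentive $(p_0^*,(0,\sigma))$. At $\sigma=0$ there are arbitrarily close incentives with cost near $-4$, in agreement with Theorem 1(a).

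## References

BHAN, L., MAHONEY, M. W., and NA, S., 2026, An adaptive, parallel, and inexact Newton method for large-scale nonlinear optimal control. arXiv:2609.33206.

BHANDARI, J., and RUSSO, D., 2024, Global optimality guarantees for policy gradient methods. *Oper. Res.*, **72**, 1906.

BROMBERG, M., CHANG, T.-S., and LUH, P. B., 1989, Quadratic incentive coordination for non-convex optimal control problems. Part 1. Theory. *Int. J. Control*, **49**, 433.

BROUWER, L. E. J., 1912, Beweis der Invarianz des $n$-dimensionalen Gebiets. *Math. Ann.*, **71**, 305.

CHANG, T. S., and LUH, P. B., 1985, On the decomposition and coordination of large-scale dynamic control problems. *Proc. 24th I.E.E.E. Conf. on Decision and Control*, p. 1484.

FIACCO, A. V., and McCORMICK, G. P., 1968, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques* (New York: Wiley).

KHANH, P. D., KHOA, V. V. H., MORDUKHOVICH, B. S., and PHAT, V. T., 2023, Local minimizers of nonconvex functions in Banach spaces via Moreau envelopes. arXiv:2311.18586.

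KIM, J., DING, Y., BI, Y., and LAVAEI, J., 2024, The landscape of deterministic and stochastic optimal control problems: one-shot optimization versus dynamic programming. arXiv:2409.00655.

KONNOV, A. I., and KROTOV, V. F., 1999, On global methods for the successive improvement of control processes. *Autom. Remote Control*, **60**, 1427.

KROTOV, V. F., 1996, *Global Methods in Optimal Control Theory* (New York: Marcel Dekker).

LEVIN, E., KILEEL, J., and BOUMAL, N., 2024, The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

MORZHIN, O., and PECHEN, A., 2018, Krotov method for optimal control in closed quantum systems. arXiv:1809.09562.

NA, S., ANITESCU, M., and KOLAR, M., 2024, A fast temporal decomposition procedure for long-horizon nonlinear dynamic programming. *Math. Oper. Res.*, **49**, 1012.

TANG, J., LUH, P. B., and CHANG, T.-S., 1991, Mixed coordination method for long-horizon optimal control problems. *Int. J. Control*, **53**, 1395.

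VENTURI, L., BANDEIRA, A. S., and BRUNA, J., 2019, Spurious valleys in one-hidden-layer neural network optimization landscapes. *J. Mach. Learn. Res.*, **20**, no. 133.
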